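# Optimal Strategy against Quantal Response under Arbitrary Assignment Constraints: An Approximation Scheme with a Tight Oracle Bound

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Yang, Ordóñez and Tambe gave two algorithms for defending against a logit quantal response (QR) attacker. GOSAQ runs in polynomial time, but its guarantee requires that resources can be assigned freely. PASAQ allows assignment constraints, but it solves mixed-integer programs, and its error bound grows exponentially with the rationality parameter $\lambda$.

This paper strengthens both guarantees with one algorithm, RASAQ. Let the defender's payoffs lie in $[0,1]$, and let the feasible assignments be given by a list or by a linear optimization oracle. RASAQ finds an $\epsilon$-optimal strategy in time $2^{O(\Psi/\sqrt\epsilon)}$ times a polynomial in the input length and $\log(1/\epsilon)$. Here $\Psi$ is a given bound on the unwanted coverage that the constraints can force on the defender. With $M$ resources and attacker payoffs in $[-1,1]$, one can always take $\Psi=2\lambda M$, whatever the number of targets. If subsets of feasible assignments are feasible, one can take $\Psi=0$.

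We prove unconditionally that $2^{\Omega(\Psi/\sqrt\epsilon)}$ oracle calls are necessary when $\epsilon\le 1/256$ and $\Psi/\sqrt\epsilon$ is large. For listed assignments, we prove NP-hardness of approximation already at $M=2$, and a nearly matching time bound under the Satisfiability Hypothesis.

**General Terms:** Algorithms, Security, Theory

**Keywords:** Security Games, Quantal Response, Approximation Schemes, Oracle Complexity

## 1. INTRODUCTION

In a Stackelberg security game, a defender commits to a randomized allocation of resources, and an attacker then selects a target. Human attackers do not always select the best target, and the quantal response model [10] is a standard account of their mistakes. The US Coast Guard has used this model to plan patrols [17]. Such applications combine two difficulties: the defender's objective is not concave, and only certain sets of targets can be covered together.

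Yang, Ordóñez and Tambe [22] proved two guarantees. Their Theorem 1 states that GOSAQ is $\epsilon$-optimal when there are no assignment constraints. Their Theorem 2 states that PASAQ, with $K$ linear pieces for each of $n$ targets, has error at most $2C_1/K+(C_2+1)\epsilon$, and this bound extends to arbitrary constraints. The constants $C_1$ and $C_2$ are exponential in $\lambda$, and each step solves a mixed-integer program with $n(K-1)$ binary variables.

Later work has followed both routes. BLADE [21] generates assignment constraints as cutting planes. Pham and Mai [16] solve the closely related logit pricing problem in polynomial time under linear constraints with nonnegative coefficients, and they note that mixed signs break their reformulation. Černý et al. [3] extend the mixed-integer approach to normal-form games. NP-hardness is known for extensive-form games [4, 11]. General methods for non-convex optimization based on sparsity or an $\ell_1$ budget [1, 12] have running times whose polynomial degree grows with $1/\epsilon$. For a perfectly rational attacker, by contrast, Xu [20] showed that polynomially many calls to a best-response oracle suffice. We know of no earlier work that determines how many calls a QR attacker requires.

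This paper makes three contributions. First, we give RASAQ, which accepts any assignment constraints together with a *surplus bound* $\Psi$ (Definition 1). For defender payoffs in $[0,1]$, its error is at most

$$3(\Psi/K)^2+\epsilon,$$

and it solves at most $7^K$ concave problems per step of a binary search. For fixed $\lambda M$ and bounded payoffs, it therefore reaches error $\epsilon$ in time $2^{O(1/\sqrt\epsilon)}$ times a polynomial of fixed degree. Second, we prove that the exponent $\Psi/\sqrt\epsilon$ is optimal up to a constant factor in the oracle model, even for randomized algorithms. Third, we show that the problem remains hard when the assignments are listed and each covers two targets.

Several ingredients come from earlier work. The binary search is that of [22]. Tractability at $\Psi=0$ is essentially implicit in [16, 21, 22], so the new content is the trade-off for $\Psi>0$. Replacing a convex term by a tangent is standard in difference-of-convex programming [8], and Vavasis [19] used grids over non-convex directions. The main new step is a grid whose spacing grows with a target's rank, which makes its size independent of $n$.

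## 2. PROBLEM STATEMENT

We use the model of [22]. Table 1 lists the notation.

**Table 1: Notation**

| Symbol | Meaning |
|---|---|
| $n$, $M$ | Numbers of targets and resources, $M\le n$ |
| $x_i$ | Coverage probability of target $i$ |
| $R_i^d>P_i^d$ | Defender's reward and penalty at $i$ |
| $R_i^a>P_i^a$ | Attacker's reward and penalty at $i$ |
| $\lambda>0$ | Rationality parameter |
| $\alpha_i$, $\beta_i$ | $R_i^d-P_i^d$ and $\lambda(R_i^a-P_i^a)$ |
| $\rho_i$, $\bar\beta$ | $\alpha_i/\beta_i$ and $\max_i\beta_i$ |
| $t^+$ | $\max(t,0)$ |

All data are rational and written in binary. We normalize the defender's payoffs to lie in $[0,1]$. This does not affect the attacker, and it expresses errors as fractions of the defender's payoff range.

### 2.1 Defender's Objective

An attack on target $i$ gives the players expected utilities

$$U_i^d(x_i)=P_i^d+\alpha_ix_i,\qquad U_i^a(x_i)=R_i^a-(R_i^a-P_i^a)x_i .$$

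The attacker selects $i$ with probability proportional to its *weight* $\omega_i(x_i)=e^{\lambda U_i^a(x_i)}$. The defender thus receives

$$F(x)=\frac{N(x)}{D(x)},\qquad N(x)=\sum_i\omega_i(x_i)U_i^d(x_i),\qquad D(x)=\sum_i\omega_i(x_i).$$

### 2.2 Resource Assignment Constraints

Let $\mathcal A\subseteq\{0,1\}^n$ be the family of feasible assignments, which we also view as sets of targets. The feasible region, assumed nonempty, is

$$\mathcal X=\Big\{x\in\operatorname{conv}(\mathcal A):\ \sum_ix_i\le M\Big\}.$$

Problem P2 of [22] is to attain $p^*=\max_{x\in\mathcal X}F(x)$. Their unconstrained problem P1 is the case $\mathcal A=\{0,1\}^n$. A point $x\in\mathcal X$ is *$\epsilon$-optimal* if $F(x)\ge p^*-\epsilon$.

We access $\mathcal A$ through an *oracle*. Given $c\in\mathbb Q^n$, with entries of either sign, it returns an assignment maximizing $c\cdot A$. Each call counts as one step. An explicit list implements the oracle in polynomial time.

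Extra coverage can hurt the defender, because it may drive the attacker toward a more damaging target. The next definition measures how much extra coverage the constraints can force.

**Definition 1.** *A number $\Psi\ge0$ is a* surplus bound *if, for every $x\in\mathcal X$ and every $y$ with $0\le y\le x$, there is $x'\in\mathcal X$ with*

$$y\le x'\le x\qquad\text{and}\qquad\sum_i\beta_i(x_i'-y_i)\le\Psi .$$

**Lemma 1.** *(a) In every game, $\bar\beta M$ is a surplus bound.*

*(b) Suppose that whenever $S\subseteq A\in\mathcal A$, some $A'\in\mathcal A$ satisfies $S\subseteq A'\subseteq A$ and $\sum_{i\in A'\setminus S}\beta_i\le\Psi$. Then $\Psi$ is a surplus bound.*

PROOF. For (a), take $x'=x$. For (b), draw $A\in\mathcal A$ with mean $x$. Form $S$ by keeping each $i\in A$ with probability $y_i/x_i$, so that $S$ has mean $y$. Let $x'$ be the mean of the corresponding $A'$. Taking expectations gives both conditions, and $x'\le x$ preserves the budget. □

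Thus $\Psi=0$ is valid for any family closed under subsets. If such a family is restricted by a rule that at least $k$ targets be covered, then $\Psi=k\bar\beta$ is valid, however large $M$ is.

We use the following standard consequence of the ellipsoid method.

**Fact 1** ([6], Chapters 4 and 6). *Let $P$ be the intersection of $\operatorname{conv}(\mathcal A)$ with given rational halfspaces. Let $f:\mathbb R^n\to\mathbb R$ be concave and $\Lambda$-Lipschitz, and computable at rational points in time polynomial in the input length and the number of bits requested. In time polynomial in the input length, $\log\Lambda$ and $\log(1/\zeta)$, one can either report that $P$ is empty or find a rational $x\in P$ with $f(x)\ge\max_Pf-\zeta$. One can also write $x$ as a mixture of at most $n+1$ assignments.*

Specifically, Theorem 6.4.9 of [6] supplies separation over $P$. Theorem 4.3.13 is applied in the affine hull of $P$, and a small step toward a relative interior point gives exact feasibility. Theorem 6.5.11 supplies the mixture.

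## 3. BINARY SEARCH METHOD

As in [22], we search over a candidate value $r$, using the fact that $F(x)\ge r$ exactly when $N(x)-rD(x)\ge0$. We allow the feasibility check a one-sided error $\gamma\in(0,1)$.

A *$\gamma$-test* takes $r\in[\gamma,1]$ and either returns $x\in\mathcal X$ with $F(x)\ge r-\gamma$ or fails. It is allowed to fail only if $r>p^*$.

**Algorithm 1: Binary Search**

```
1  (L, U) ← (γ, 1);  x ← any point of X
2  while U − L > ε/2 do
3      r ← (L + U)/2
4      if the γ-test at r returns x' then (L, x) ← (r, x')
5      else U ← r
6  return x
```

**Lemma 2.** *Algorithm 1 makes $O(\log(2/\epsilon))$ tests and returns $x$ with $p^*-F(x)\le\gamma+\epsilon/2$.*

PROOF. The inequalities $F(x)\ge L-\gamma$ and $p^*\le U$ hold initially because $0\le F\le1$. Each iteration preserves them and halves $U-L$. □

Fix $r\in[\gamma,1]$. Write $N-rD=\sum_ig_i(x_i)$, where $g_i=\omega_i\cdot(U_i^d-r)$. Then

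$$g_i'=\beta_i\omega_i\cdot(\rho_i+r-U_i^d),\qquad g_i''=\beta_i^2\omega_i\cdot(U_i^d-r-2\rho_i).\tag{1}$$

Define the *peak* $m_i$ as the point of $[0,1]$ nearest to $(r+\rho_i-P_i^d)/\alpha_i$. By (1), $g_i$ is increasing and concave on $[0,m_i]$, and decreasing on $[m_i,1]$. Put

$$w_i=\omega_i(m_i),\qquad s_i=s_i(x)=\beta_i(x_i-m_i),$$

so that $\omega_i(x_i)=w_ie^{-s_i}$. Relabel the targets so that $w_1\ge\dots\ge w_n$. This can be done exactly, since each $\ln w_i$ is rational.

To control numerical precision, let $\Gamma\ge2$ be the least integer with $2^\Gamma\min_i\rho_i>n$, and set

$$\mathcal X_r=\{x\in\mathcal X:\ \omega_i(x_i)\le e^\Gamma w_1\text{ for all }i\}.$$

After taking logarithms, the added constraints are rational linear inequalities. The next lemma shows that it is enough to consider strategies that exceed the peaks by at most $\Psi$ in total.

**Lemma 3.** *If $r\le p^*$, there is $x^\circ\in\mathcal X_r$ with $N(x^\circ)-rD(x^\circ)\ge0$ and $\sum_is_i(x^\circ)^+\le\Psi$.*

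PROOF. Let $x^*$ be optimal. Apply Definition 1 to $x^*$ and $y_i=\min(x_i^*,m_i)$, and call the result $x^\circ$. If $x_i^*\le m_i$, then $x_i^\circ=x_i^*$. Otherwise $m_i\le x_i^\circ\le x_i^*$. In both cases,

$$g_i(x_i^\circ)\ge g_i(x_i^*)\qquad\text{and}\qquad s_i(x^\circ)^+=\beta_i(x_i^\circ-y_i).$$

Summing over $i$ gives the two inequalities.

Suppose that $\omega_i(x_i^\circ)>e^\Gamma w_1$ for some $i$. Then $s_i<-2$. In particular $m_i>0$, so $U_i^d(m_i)-r\le\rho_i$. Hence

$$U_i^d(x_i^\circ)-r\le\rho_i(1+s_i)<-\rho_i,$$

which gives $g_i(x_i^\circ)<-nw_1$. Every other term satisfies $g_j(x_j^\circ)\le g_j(m_j)\le w_1$. This contradicts $\sum_jg_j(x_j^\circ)\ge0$, so $x^\circ\in\mathcal X_r$. □

## 4. RASAQ: ALGORITHM 1 + RANKED TANGENTS

RASAQ (Rank-based Approximation of the optimal Strategy Against Quantal response) builds a $\gamma$-test from a family of concave problems. We first define these problems, then choose which of them to solve.

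### 4.1 Concave Subproblems

Define the convex, continuously differentiable function

$$\psi(s)=\begin{cases}e^{-s},&s\ge0,\\ 1-s,&s<0.\end{cases}$$

It satisfies $e^{-s^+}\le\psi(s)\le e^{-s}$. Its gap above its tangent at $t\ge0$ is

$$B(s,t)=\psi(s)-e^{-t}(1-s+t)\ge0 .$$

For a vector $t\ge0$ of tangent points, let

$$G_t(x)=\sum_i\Big(g_i(x_i)+\gamma w_i\psi(s_i)-w_iB(s_i,t_i)\Big).\tag{2}$$

**Lemma 4.** *On $[0,1]^n$, the function $G_t$ is concave and satisfies $G_t\le N-(r-\gamma)D$.*

PROOF. Each summand is a continuously differentiable function of one variable. For $x_i<m_i$, both $\psi(s_i)$ and $B(s_i,t_i)$ are affine, so the second derivative is $g_i''\le0$. For $x_i>m_i$, it equals

$$\beta_i^2\omega_i\cdot(U_i^d-r-2\rho_i+\gamma-1).$$

This is negative because $U_i^d\le1$ and $\gamma\le r$. The upper bound follows from $w_i\psi(s_i)\le\omega_i(x_i)$ and $B\ge0$. □

Consequently, any feasible $x$ with $G_t(x)\ge0$ is a valid output of the test. Since $G_t$ is concave in the original coverage variables, the assignment constraints remain linear.

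### 4.2 The Ranked Grid

Fix an integer $K\ge\max(1,\Psi)$ and let $\eta=\Psi/K\le1$. The target of rank $k$ receives grid spacing

$$\delta_k=\eta\cdot\frac{\max(k,K)}{K}.$$

We use the tangent vectors $t(z)=(\delta_kz_k)_{k\le n}$, where $z$ ranges over

$$Z=\Big\{z\in\mathbb Z_{\ge0}^n:\ \sum_k\max(k,K)\,z_k\le K^2\Big\}.$$

The next two lemmas show that this grid is small and accurate. The first uses the familiar generating-function estimate for integer partitions.

**Lemma 5.** $|Z|\le\min\big\{7^K,\binom{n+K}{K}\big\}$.

PROOF. Every $z\in Z$ has $\sum_kz_k\le K$, which gives the binomial bound. Also,

$$|Z|\le\sum_{z\in\mathbb Z_{\ge0}^n}\exp\Big(K-\sum_k\frac{\max(k,K)z_k}{K}\Big)\le\frac{e^K}{(1-e^{-1})^{K}}\prod_{k>K}\frac1{1-e^{-k/K}} .$$

Since $-\ln(1-u)\le u/(1-u)$ for $0\le u<1$, the logarithm of the product is at most

$$\sum_{k>K}\frac1{e^{k/K}-1}\le K\int_1^\infty\frac{dv}{e^v-1}=-K\ln(1-e^{-1}).$$

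Finally, $e/(1-e^{-1})^2<7$. □

The set $Z$ is closed under decreasing coordinates, so depth-first search lists it with polynomial work per element.

**Lemma 6.** *Let $s\in\mathbb R^n$ satisfy $\sum_ks_k^+\le\Psi$, and let $H=\sum_kw_ke^{-s_k^+}$. For some $z\in Z$, the vector $t=t(z)$ satisfies*

$$\sum_kw_kB(s_k,t_k)\le3\eta^2H .$$

PROOF. If $\Psi=0$, take $z=0$ and use $B(s,0)=0$ for $s\le0$. Otherwise take $z_k=\lfloor s_k^+/\delta_k\rfloor$. Then $\sum_k\delta_kz_k\le\Psi$, which is equivalent to $z\in Z$.

The remainder $d_k=s_k^+-t_k$ satisfies $0\le d_k\le\min(\delta_k,s_k^+)$, and

$$B(s_k,t_k)\le\tfrac12e^{-t_k}d_k^2 .\tag{3}$$

Indeed, both sides vanish if $s_k\le0$, and (3) is Taylor's inequality if $s_k>0$.

For $k\le K$, we have $d_k\le\eta$ and $e^{-t_k}\le e^\eta e^{-s_k^+}$. These ranks contribute at most $\frac12e^\eta\eta^2H$ in total.

For $k>K$, the ordering of the weights and Jensen's inequality give

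$$H\ge w_k\sum_{i\le k}e^{-s_i^+}\ge kw_ke^{-\Psi/k}\ge kw_ke^{-\eta}.$$

Combining this with (3) and $d_k^2\le\delta_ks_k^+$ gives

$$w_kB(s_k,t_k)\le\frac12\cdot\frac{e^\eta H}{k}\cdot\frac{\eta k}{K}\,s_k^+=\frac{e^\eta\eta H}{2K}\,s_k^+ .$$

Since $\sum_ks_k^+\le\eta K$, these ranks also contribute at most $\frac12e^\eta\eta^2H$. The lemma follows from $e^\eta<3$. □

### 4.3 Solution Quality and Runtime

Assume $3\eta^2+\epsilon<1$, and set

$$\gamma=3\eta^2+\epsilon/2,\qquad\zeta=3^{-K}\epsilon/4 .$$

RASAQ is Algorithm 1 with the following test at $r$.

1. Compute the peaks and rank the targets. Fail if $\mathcal X_r$ is empty.
2. For each $z\in Z$, find $x^z\in\mathcal X_r$ maximizing $G_{t(z)}/w_1$ to within $\zeta$. Estimate its objective value to within $\zeta/2$.
3. Return any $x^z$ whose estimate is at least $\zeta/2$. Fail if there is none.

**Lemma 7.** *This procedure is a $\gamma$-test. Its running time is $|Z|$ times a polynomial in the input length, $K$ and $\log(1/\epsilon)$.*

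PROOF. A returned point has $G_{t(z)}(x^z)\ge0$. By Lemma 4, $F(x^z)\ge r-\gamma$.

Now suppose $r\le p^*$. Take $x^\circ$ from Lemma 3, and apply Lemma 6 to $s(x^\circ)$. Since $\psi(s)\ge e^{-s^+}$, equation (2) gives

$$G_{t(z)}(x^\circ)\ge\gamma H-3\eta^2H=\frac\epsilon2H\ge\frac\epsilon2e^{-\Psi}w_1\ge2\zeta w_1 .$$

The objective value at $x^z$ is therefore at least $\zeta$, and the test does not fail.

It remains to check that Fact 1 applies in step 2. Let

$$I_i=\{x_i\in[0,1]:\omega_i(x_i)\le e^\Gamma w_1\}.$$

This is an interval with rational endpoints that contains $m_i$. By (1) and $-1\le\psi'\le0$, the $i$th summand of $G_t/w_1$ has derivative at most $e^\Gamma(1+3\beta_i)$ in absolute value on $I_i$. Extend the summand to $\mathbb R$ by its tangents at the endpoints. The resulting sum is concave, agrees with $G_t/w_1$ on $\mathcal X_r$, and has a Lipschitz bound of polynomial bit length.

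At a rational point, its value is a rational combination of $O(n)$ numbers $e^q$ with rational $q\le\Gamma$. Each can be approximated to absolute error $2^{-b}$ in time polynomial in $b$, $\Gamma$ and the length of $q$, using the value zero when $q<-b$. Finally, $\Gamma$ is polynomially bounded in the input length. □

**Theorem 1.** *Consider any game with defender payoffs in $[0,1]$ and any family $\mathcal A$ given by an oracle. Given a rational surplus bound $\Psi$, an integer $K\ge1$ and $\epsilon\in(0,1)$, RASAQ returns a mixture of at most $n+1$ assignments whose coverage $x\in\mathcal X$ satisfies*

$$0\le p^*-F(x)\le3\Big(\frac\Psi K\Big)^2+\epsilon .$$

*Its running time is $\min\{7^K,\binom{n+K}{K}\}$ times a polynomial in the input length, $K$ and $\log(1/\epsilon)$. In particular, an $\epsilon$-optimal strategy can be computed in time*

$$2^{O(\Psi/\sqrt\epsilon)}\cdot\operatorname{poly}\big(\text{input length},\log(1/\epsilon)\big).$$

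PROOF. If $3(\Psi/K)^2+\epsilon\ge1$, return any feasible strategy. Otherwise $K>\Psi$ and $\gamma<1$, so Lemmas 2, 5 and 7 give the error and running time. Fact 1 gives the mixture. For the last claim, use $\epsilon/2$ in place of $\epsilon$ and take $K=\max\{1,\lceil\Psi\sqrt{6/\epsilon}\,\rceil\}$. □

With $\Psi=0$, Theorem 1 contains the guarantee of GOSAQ and covers every subset-closed family given by an oracle. The time is then polynomial in $\log(1/\epsilon)$ and in the binary length of $\lambda$.

With $\Psi=\bar\beta M$, it applies to every instance of P2. When the defender's payoffs span $[0,1]$, the constant $C_1$ of [22] is at least $\bar\beta e^{\bar\beta}$. The PASAQ bound therefore needs at least $2\bar\beta e^{\bar\beta}/\epsilon$ pieces for each of the $n$ targets to certify error $\epsilon$. The entire RASAQ grid has size at most

$$\min\Big\{2^{O(1+\bar\beta M/\sqrt\epsilon)},\ \big(O(1+\bar\beta/\sqrt\epsilon)\big)^n\Big\}.$$

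Taking $K=\lceil\log_2n\rceil$ also gives error $O\big((\bar\beta M/\log n)^2\big)$ in polynomial time, for $n\ge2$ and arbitrary constraints.

## 5. LOWER BOUNDS

We treat assignments given by an oracle first, and listed assignments second. Both constructions use two kinds of targets. A *decoy* has $(P^d,R^d)=(1-\epsilon,1)$, and an *asset* has $(P^d,R^d)=(0,\epsilon)$. If $V$ and $W$ are the total weights of the decoys and of the assets, then

$$\Big|F-\frac V{V+W}\Big|\le\epsilon .\tag{4}$$

### 5.1 Assignments Given by an Oracle

The construction hides two assignments that are valuable when mixed together. Hiding extreme points is a classical way to prove oracle lower bounds in convex geometry (see [2]). We hide them behind a random $\varepsilon$-net in the sense of Haussler and Welzl [7].

For $y=(u,v)$ and $y'=(u',v')$ in $\mathbb R^h\times\mathbb R^h$, define the bilinear form

$$Q(y,y')=(u\cdot u'-v\cdot v')/h .$$

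**Lemma 8.** *Let $J=\lfloor e^{h/200}\rfloor$. There is a nonempty set $\mathcal A_0\subseteq\{\pm1\}^{2h}$ such that:*

*(a) $Q(y,y)\le1/5$ for all $y\in\operatorname{conv}(\mathcal A_0)$;*

*(b) for every $c\in\mathbb R^{2h}$, a uniform $p\in\{\pm1\}^{2h}$ satisfies $c\cdot p>\max_{p'\in\mathcal A_0}c\cdot p'$ with probability at most $9h^2/J$.*

PROOF. Draw $J$ independent uniform sign vectors. For two different draws, $hQ(p,p')$ is a sum of $2h$ independent signs. By Hoeffding's inequality, it exceeds $h/5$ with probability at most $e^{-h/100}$. With probability at least $1/2$, every pair therefore has $Q(p,p')\le1/5$. Since $Q(p,p)=0$, bilinearity then gives (a).

Halfspaces in $\mathbb R^{2h}$ have VC dimension $2h+1$. By Sauer's lemma, they cut out at most $(2^{2h}+1)^{2h+1}\le2^{9h^2}$ subsets of the cube. A fixed subset of measure greater than $9h^2/J$ misses all the draws with probability at most $e^{-9h^2}$. The set in (b) is cut out by a halfspace and misses all the draws. Hence (b) fails with probability at most $(2/e)^{9h^2}<1/2$. □

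**Theorem 2.** *There are constants $c_0,L_0>0$ with the following property. Let $\Psi$ and $0<\epsilon\le1/256$ be rational, with $\Psi/\sqrt\epsilon\ge L_0$. Any randomized algorithm that finds an $\epsilon$-optimal coverage vector with probability at least $2/3$ in every game with surplus bound $\Psi$ must make at least*

$$2^{c_0\Psi/\sqrt\epsilon}$$

*oracle calls in the worst case. This holds even for games with $n\le\Psi/\sqrt\epsilon$, all payoffs in $[-1,1]$, and $2\lambda M\le\Psi$.*

PROOF. **The game.** Choose a power of two $\lambda\in[8\sqrt\epsilon,16\sqrt\epsilon]$, so that $\lambda\le1$. Let $h=\lfloor\Psi/(4\lambda)\rfloor$. The targets are the pairs $(j,b)$ with $1\le j\le2h$ and $b=\pm1$. Those with $j\le h$ are decoys, and the rest are assets. All have $R^a=1$ and $P^a=-1$.

Identify a sign vector $p$ with the assignment that covers $(j,p_j)$ for each $j$. Then $n=4h$, $M=2h$ and $\bar\beta M=4\lambda h\le\Psi$. Draw $(u,v)$ uniformly from $\{\pm1\}^{2h}$, and let

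$$\mathcal A=\mathcal A_0\cup\{(u,v),(u,-v)\}.$$

The oracle breaks ties in favor of $\mathcal A_0$, and within $\mathcal A_0$ by a fixed order.

**The gap.** Under a mixture with mean sign vector $y$, the two targets with index $j$ have total weight $2\cosh(\lambda y_j)$. Let $\bar V$ and $\bar W$ be the averages of $\cosh(\lambda y_j)$ over $j\le h$ and over $j>h$. Then

$$\frac V{V+W}=\frac12+\frac{\bar V-\bar W}{2(\bar V+\bar W)}.$$

The equal mixture of the two added assignments has $\bar V=\cosh\lambda$ and $\bar W=1$. By (4),

$$p^*\ge\tfrac12+\tfrac{\lambda^2}{11}-\epsilon .$$

For $|y_j|\le1$, we have $0\le\cosh(\lambda y_j)-1-\lambda^2y_j^2/2\le\lambda^2/20$. On $\operatorname{conv}(\mathcal A_0)$, Lemma 8(a) therefore gives

$$\bar V-\bar W\le\tfrac{\lambda^2}2Q(y,y)+\tfrac{\lambda^2}{20}\le\tfrac{3\lambda^2}{20}.$$

Since $\bar V+\bar W\ge2$, it follows that $F\le\frac12+\frac{3\lambda^2}{80}+\epsilon$ there. Now

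$$\lambda^2\big(\tfrac1{11}-\tfrac3{80}\big)>\tfrac{3\lambda^2}{64}\ge3\epsilon,$$

so no point of $\operatorname{conv}(\mathcal A_0)$ is $\epsilon$-optimal.

**The queries.** Consider an algorithm limited to $q$ calls. Fix its random bits and run it on $\mathcal A_0$. This run is independent of $(u,v)$. The run on $\mathcal A$ is identical unless an added assignment strictly beats all of $\mathcal A_0$ on one of these queries.

If the runs are identical, success requires the output to lie in $\operatorname{conv}(\mathcal A)\setminus\operatorname{conv}(\mathcal A_0)$. When the output is outside $\operatorname{conv}(\mathcal A_0)$, fix a linear function that strictly separates it from that set. The output can be feasible only if an added assignment beats all of $\mathcal A_0$ on this function.

Each added assignment is uniformly distributed, and linear functions of coverage are affine in the sign vector. By Lemma 8(b), the success probability is at most $18(q+1)h^2/J$. Averaging over the random bits, success probability $2/3$ requires $q+1\ge J/(27h^2)$. The theorem follows from $h\ge\Psi/(64\sqrt\epsilon)-1$. □

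### 5.2 Explicitly Listed Assignments

A short list makes the oracle bound inapplicable, but the computation remains hard. We reduce from bounded three-dimensional matching. The following statement combines the quasi-linear PCP theorem [5] with the linear-size gap reductions of [9, 14, 15].

**Fact 2.** *There are a rational constant $\mu\in(0,1]$ and a polynomial-time map from 3-CNF formulas with $\ell$ clauses to families $\mathcal S$ of triples on $T\le\ell\,(\log\ell)^{O(1)}$ elements, with each element in at most three triples. If the formula is satisfiable, some triples partition the elements. Otherwise, every collection of disjoint triples misses at least $\mu T$ elements.*

An element in no triple certifies unsatisfiability, so assume there is none. Then $T/3\le|\mathcal S|\le T$.

Fix a rational $\sigma\in(0,1/6]$, and put $C=100/\mu$ and $\lambda=C\sigma T$. Build the following game with $M=2$.

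- Each element $i$ is an asset with $R^a=1/T$ and $P^a=1/T-1$.
- Each triple $S$ is a decoy with $R^a=0$ and $P^a=-1/C$.
- The assignments are the pairs $\{i,S\}$ with $i\in S$.

Define

$$v_0=\frac{|\mathcal S|}T-\frac{1-e^{-3\sigma}}3\in\Big[\frac16,1\Big],\qquad\kappa=\frac{\mu\sigma^2}{16}.$$

**Lemma 9.** *If the formula is satisfiable, some strategy has $V/W=v_0$. Otherwise, every strategy has $V/W\le v_0-\kappa$.*

PROOF. Let $u_{iS}$ be $T$ times the probability of $\{i,S\}$. Put $\pi_i=\sum_Su_{iS}$ and $y_S=\sum_iu_{iS}$, so that $\sum_i\pi_i=\sum_Sy_S=T$. Then

$$V=\sum_Se^{-\sigma y_S},\qquad W=\sum_ie^{-C\sigma(\pi_i-1)} .$$

Given a partition, set $u_{iS}=1$ when $S$ is the part containing $i$, and $u_{iS}=0$ otherwise. This gives $V=v_0T$ and $W=T$.

Now suppose the formula is unsatisfiable. Let $\phi(t)=e^{-t}-1+t\ge0$, and define

$$\Pi=\frac1T\sum_i\phi\big(C\sigma(\pi_i-1)\big),\qquad\nu=\frac1T\sum_i(\pi_i-1)^+=\frac1T\sum_i(1-\pi_i)^+ .$$

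Using $\sum_i\pi_i=T$, the bound $\phi(t)\ge t^2/2$ for $t\le0$, and Jensen's inequality, we obtain

$$W=T(1+\Pi),\qquad\Pi\ge C^2\sigma^2\nu^2/2 .\tag{5}$$

To bound $V$, compare $e^{-\sigma y}$ with its chord through $y=0$ and $y=3$:

$$d(y)=1-\tfrac y3(1-e^{-3\sigma})-e^{-\sigma y}.$$

Then $V=v_0T-\sum_Sd(y_S)$. On $[0,3]$, we have $d''\le-\sigma^2/2$, so $d(y)\ge\sigma^2y(3-y)/4$. For $y>3$,

$$-d(y)=e^{-3\sigma}\phi(\sigma(y-3))+(y-3)\Big(\frac{1-e^{-3\sigma}}3-\sigma e^{-3\sigma}\Big),$$

and the last factor is at most $\sigma(1-e^{-3\sigma})\le3\sigma^2$. Hence, for all $y\ge0$,

$$d(y)\ge\tfrac{\sigma^2}4\big(y(3-y)\big)^+-3\sigma^2(y-3)^+-\phi\big(\sigma(y-3)^+\big).\tag{6}$$

We sum the three terms separately. Let $y_S'=\sum_{i\in S}u_{iS}/\max(1,\pi_i)$. Then $y_S'\le\min(y_S,3)$ and $\sum_S(y_S-y_S')=\nu T$. In particular,

$$\sum_S(y_S-3)^+\le\nu T .\tag{7}$$

Each element contributes at most $1$ in total to the numbers $y'_S$. A triple with $y_S'>5/2$ receives more than $1/2$ from each of its elements. Such triples are therefore disjoint, and their $y'$-values sum to at most $(1-\mu)T$. The other triples have $y'$-values summing to at least $(\mu-\nu)T$, and each has $3-y'_S\ge1/2$. Since $(y(3-y))^+$ is $3$-Lipschitz,

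$$\sum_S\big(y_S(3-y_S)\big)^+\ge\tfrac12(\mu-\nu)T-3\nu T=\tfrac12(\mu-7\nu)T .\tag{8}$$

Next, $(y_S-3)^+\le\sum_{i\in S}(\pi_i-1)^+$. The function $\phi$ is convex, vanishes at zero and increases on $[0,\infty)$. As each element lies in at most three triples,

$$\sum_S\phi\big(\sigma(y_S-3)^+\big)\le\sum_S\frac13\sum_{i\in S}\phi\big(3\sigma(\pi_i-1)^+\big)\le\frac3C\,T\Pi .\tag{9}$$

Substituting (7)–(9) into (6) gives

$$V/T\le v_0-2\kappa+4\sigma^2\nu+3\Pi/C .$$

By the arithmetic-geometric mean inequality and (5),

$$4\sigma^2\nu\le\kappa+\frac{64\sigma^2\nu^2}\mu\le\kappa+\frac{128\,\Pi}{\mu C^2}.$$

Finally, $3/C+128/(\mu C^2)\le1/12\le v_0-\kappa$. Thus $V/T\le(v_0-\kappa)(1+\Pi)$, and (5) completes the proof. □

Recent preprints report that the Exponential Time Hypothesis is false, so we do not assume it. We use the weaker Satisfiability Hypothesis (SH) of Stearns and Hunt [18]; see [13]. It states that for no constant $c<1$ can CNF satisfiability on $L$-bit inputs be decided deterministically in time $2^{O(L^c)}$.

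**Theorem 3.** *Consider deterministic algorithms that compute an $\epsilon$-optimal strategy in games with $M=2$, listed assignments and all payoffs in $[-1,1]$.*

*(a) Unless $\mathrm P=\mathrm{NP}$, none runs in time polynomial in the input length, $\lambda$ and $1/\epsilon$.*

*(b) Under SH, none runs in time $2^{O((\lambda/\sqrt\epsilon)^c)}\cdot\operatorname{poly}(\text{input length})$ for a constant $c<1$.*

*Both statements hold with $\lambda$ fixed to any positive rational. They also hold with $\epsilon$ fixed instead to any sufficiently small positive rational.*

PROOF. Take $\epsilon\le\kappa/20$ in the construction, and let $f_0=v_0/(1+v_0)$. The map $v\mapsto v/(1+v)$ has derivative at least $1/4$ on $[0,1]$. By Lemma 9 and (4), an $\epsilon$-optimal strategy has value at least $f_0-2\epsilon$ if the formula is satisfiable. Otherwise, every strategy has value at most $f_0-\kappa/4+\epsilon\le f_0-4\epsilon$. Computing $F-f_0$ to within $\epsilon/2$ at the returned strategy decides the formula.

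For fixed $\lambda$, take $\sigma=\lambda/(CT)$ and $\epsilon=\kappa/20$. Then $\sigma\le1/6$ except on instances of bounded size, which can be solved directly. For fixed $\epsilon\le\mu/11520$, take $\sigma=1/6$.

In both cases, $\lambda$ and $1/\epsilon$ are polynomial in $T$, which proves (a). Moreover, $\lambda/\sqrt\epsilon=O(T)$. An algorithm as in (b) would therefore decide 3-SAT in time $2^{O(\ell^{c'})}$ for any $c'\in(c,1)$. An $L$-bit CNF formula converts to an equisatisfiable 3-CNF formula with $O(L)$ clauses, so this contradicts SH. □

## 6. CONCLUSION

RASAQ computes an $\epsilon$-optimal strategy against a logit attacker, under arbitrary assignment constraints with surplus bound $\Psi$, in time $2^{O(\Psi/\sqrt\epsilon)}$ times a polynomial. This bound contains the GOSAQ guarantee. It also replaces the exponential constants and mixed-integer programs of PASAQ with a grid whose size bound depends only on $\Psi/\sqrt\epsilon$. The exponent is optimal up to a constant factor in the oracle model. For listed assignments, it cannot be reduced to any smaller power of $\Psi/\sqrt\epsilon$ unless SH fails. These are worst-case results for a single attacker type, and we have not evaluated RASAQ experimentally.

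## 7. REFERENCES

[1] S. Barman. Approximating Nash equilibria and dense bipartite subgraphs via an approximate version of Carathéodory's theorem. In *STOC*, 2015.

[2] A. Brieden, P. Gritzmann, R. Kannan, V. Klee, L. Lovász, and M. Simonovits. Deterministic and randomized polynomial-time approximation of radii. *Mathematika*, 48, 2001.

[3] J. Černý, V. Lisý, B. Bošanský, and B. An. Dinkelbach-type algorithm for computing quantal Stackelberg equilibrium. In *IJCAI*, 2020.

[4] J. Černý, V. Lisý, B. Bošanský, and B. An. Computing quantal Stackelberg equilibrium in extensive-form games. In *AAAI*, 2021.

[5] I. Dinur. The PCP theorem by gap amplification. *Journal of the ACM*, 54(3), 2007.

[6] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[7] D. Haussler and E. Welzl. ε-nets and simplex range queries. *Discrete & Computational Geometry*, 2, 1987.

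[8] R. Horst and N. V. Thoai. DC programming: Overview. *Journal of Optimization Theory and Applications*, 103, 1999.

[9] V. Kann. Maximum bounded 3-dimensional matching is MAX SNP-complete. *Information Processing Letters*, 37, 1991.

[10] R. D. McKelvey and T. R. Palfrey. Quantal response equilibria for normal form games. *Games and Economic Behavior*, 10, 1995.

[11] D. Milec, J. Černý, V. Lisý, and B. An. Complexity and algorithms for exploiting quantal opponents in large two-player games. In *AAAI*, 2021.

[12] Y. Mintz and A. Aswani. Polynomial-time approximation for nonconvex optimization problems with an L1-constraint. arXiv:1609.08066, 2016.

[13] MIT Hardness Group, J. Brunner, E. D. Demaine, F. Frei, T. Gomez, M. Hecher, J. Li, and J. Lynch. ETH is dead, long live SH. arXiv:2611.02650, 2026.

[14] C. H. Papadimitriou and M. Yannakakis. Optimization, approximation, and complexity classes. *Journal of Computer and System Sciences*, 43, 1991.

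[15] E. Petrank. The hardness of approximation: Gap location. *Computational Complexity*, 4, 1994.

[16] H. G. Pham and T. Mai. Constrained pricing under finite mixtures of logit. arXiv:2602.08119, 2026.

[17] E. Shieh, B. An, R. Yang, M. Tambe, C. Baldwin, J. DiRenzo, B. Maule, and G. Meyer. PROTECT: A deployed game theoretic system to protect the ports of the United States. In *AAMAS*, 2012.

[18] R. E. Stearns and H. B. Hunt III. Power indices and easier hard problems. *Mathematical Systems Theory*, 23, 1990.

[19] S. A. Vavasis. Approximation algorithms for indefinite quadratic programming. *Mathematical Programming*, 57, 1992.

[20] H. Xu. The mysteries of security games: Equilibrium computation becomes combinatorial algorithm design. In *EC*, 2016.

[21] R. Yang, A. X. Jiang, M. Tambe, and F. Ordóñez. Scaling-up security games with boundedly rational adversaries: A cutting-plane approach. In *IJCAI*, 2013.

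[22] R. Yang, F. Ordóñez, and M. Tambe. Computing optimal strategy against quantal response in security games. In *AAMAS*, 2012.
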